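# Fast Classification Rates for Arbitrary Mixtures of Log-concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification from $n$ samples when the log-odds are an $s$-sparse affine function of $p$ covariates. Li, Prasad and Ravikumar showed that logistic regression has excess 0-1 risk $O(s\log p/n)$ for two Gaussian classes with bounded means and a common, well-conditioned covariance. We prove a fast rate for every mixture of log-concave distributions, with any number of components, provided the log-odds have standard deviation at least $\Delta$ in each component. For $p\ge n$, complexity-penalized logistic regression has excess risk

$$O\left(\frac{s\log(ep/s)}{n\min(\Delta,1)}\right)$$

with an absolute constant, and it is minimax optimal on this class. No condition is placed on moments, eigenvalues, class proportions, the size of the coefficients, or the Bayes risk. Existing margin theory gives only the exponent $2/3$ here. The main tool is a global inequality that bounds the excess 0-1 risk of any linear classifier linearly in the squared error of its class probabilities. Under additional conditions, we also obtain fast rates for $\ell_1$-regularized logistic regression and for forward selection.

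## 1 Introduction

Logistic regression estimates class probabilities, but it is often judged by its classification error. The standard conversion between the two loses a square root [4]: an excess logistic risk of $\epsilon$ gives an excess 0-1 risk of $O(\sqrt\epsilon)$. Under the low-noise condition

$$\mathbb P\big(|\mathbb P(Y=1\mid X)-1/2|\le u\big)=O(u^\alpha),$$

this improves to $O(\epsilon^{(1+\alpha)/(2+\alpha)})$ [4, 5]. Continuous covariates typically have $\alpha=1$, which leads to the rate $(s\log p/n)^{2/3}$.

Li, Prasad and Ravikumar [1] obtained the faster rate $s\log p/n$ for $\ell_1$-regularized logistic regression with two Gaussian classes. They used the closed form of the Gaussian classification error. Cai and Zhang [2] later proved that this order is minimax for a fixed class separation, and they found the exponential gain available when the separation grows. More recently, Buna, Liu and Rebeschini [3] proved a linear conversion from logistic to 0-1 risk for two Gaussian classes, allowing flipped labels. Their inequality is local, and its constant depends on the parameters.

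The order of the bound in [1] therefore cannot be improved in general. The question we address is how much of the Gaussian model it needs. In this paper we prove the following.

- A global linear conversion holds for all mixtures of log-concave distributions, with a constant that depends only on $\min(\Delta,1)$ (Theorem 1).
- Complexity-penalized logistic regression attains the fast rate on this whole class, without knowing $s$ or $\Delta$ (Theorem 2). For $p\ge n$, a lower bound matches it (Theorem 6).
- The estimator of [1] keeps its rate on a nonparametric class that contains the model of [1] (Theorem 3).
- For mixtures of product distributions, forward selection has the fast rate up to logarithms and a conditioning factor, however small the Bayes risk (Theorem 4).
- The general guarantee can be obtained without giving up the Gaussian gain of [2] (Theorem 5).

## 2 Problem Setup

We observe $n\ge2$ independent copies $(X^{(i)},Y^{(i)})$ of $(X,Y)\in\mathbb R^p\times\{0,1\}$, where $p\ge2$. Population and sample averages are written $P$ and $P_n$. Let $\varphi(z)=1/(1+e^{-z})$. An affine function $f(x)=w^Tx+b$ gives the classifier $\mathbf 1(f>0)$ and the probability estimate $\eta_f=\varphi\circ f$. We work in the model

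$$\mathbb P(Y=1\mid X)=\eta(X),\qquad \eta=\eta_{f^*},\qquad f^*(x)=w^{*T}x+b^*. \tag{1}$$

Let $R^*$ be the Bayes risk. The excess 0-1 risk and the squared probability error of $f$ are

$$\mathcal E(f)=P\Big[|2\eta-1|\,\mathbf 1\big\{\mathbf 1(f>0)\ne\mathbf 1(f^*>0)\big\}\Big],\qquad Q(f)=P(\eta_f-\eta)^2 .$$

Where the two classifiers disagree, $|2\eta-1|\le2|\eta_f-\eta|$. Hence $\mathcal E\le2\sqrt Q$ for every law of $X$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Assumptions

A log-concave law may be supported on an affine subspace.

**Assumption A.** There is a latent variable $T$ such that, almost surely, the law of $X$ given $T$ is log-concave and $\operatorname{Var}(f^*(X)\mid T)\ge\Delta^2>0$.

The law of $T$ is arbitrary. We write $\tau=\min(\Delta,1)$. Within model (1), the assumption covers these cases.

1. **Gaussian classes.** Let $X\mid Y\sim\mathcal N(\mu_Y,\Sigma)$ and $T=Y$. Then $\Delta^2=(\mu_1-\mu_0)^T\Sigma^{-1}(\mu_1-\mu_0)$, so a lower bound on $\Delta$ is exactly the separation condition of [1].
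2. **Log-concave classes or design.** Take $T=Y$, or take $T$ constant.
3. **Any distribution plus noise.** Let $X=T+N$, where $T$ is any random vector and $N$ is independent and log-concave. Then $\Delta^2=\operatorname{Var}(w^{*T}N)$.
4. **One regular covariate.** Suppose one covariate $X_j$ is log-concave given the others, with $w_j^{*2}\operatorname{Var}(X_j\mid X_{-j})\ge\Delta^2$. The other covariates may be discrete, collinear, or without a mean. This resembles the continuous-regressor condition in maximum score estimation [9].

#### 2.1.1 Sparsity Assumption

We assume $\|w^*\|_0\le s$, where $1\le s\le p$ and $s<n$. Write $|f|_0=\|w\|_0$, and let $\mathcal F_k$ be the set of affine functions with $|f|_0\le k$. Put

$$q=\max(p,n),\qquad D_k=(k+1)\log\frac{eq}{k+1}\quad(0\le k<n).$$

The sequence $D_k$ is increasing, and $D_s\le2s\log(eq/s)$.

### 2.2 Generative Classifiers

Generative rules estimate $\Sigma^{-1}(\mu_1-\mu_0)$. The AdaLDA rule of [2] does so optimally for Gaussian classes with bounded eigenvalues, when $\Delta^2s\log p=o(n)$ and $\log p\asymp\log(p/s)$. As $\Delta\to\infty$, its excess risk is of order $e^{-(1/8+o(1))\Delta^2}s\log p/n$. Under Assumption A, however, the first two moments need not exist, and they need not determine $w^*$ when they do.

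### 2.3 Discriminative Classifiers

Abramovich and Grinshtein [6] analyzed complexity-penalized logistic regression with bounded covariates and bounded log-odds. For $\alpha=1$ their rate is $(s\log(ep/s)/n)^{2/3}$. Assumption A does not imply any larger $\alpha$, since the Gaussian model has $\alpha=1$. Estimation bounds with nearly sharp dependence on signal strength are known for regular designs in low dimension [7] and for Gaussian designs under sparsity [8].

## 3 Classifiers with Linear Discriminants

We begin with a bound for an arbitrary linear classifier. It takes the place of the local Gaussian expansion in [1, Theorem 1], and it does not use sparsity.

Affine images of log-concave laws are log-concave. We use two further facts.

- **(L1)** A log-concave law on $\mathbb R$ with variance $v^2>0$ has density at most $1/v$ [10, Lemma 5.5].
- **(L2)** A log-concave density on $\mathbb R$ or $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c\|x\|_2}$ [11, Theorem 2].

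Localizing a log-concave law near a hyperplane, and reducing to two dimensions, are familiar from halfspace learning [12]. We localize with a weight that gives both errors the same normalizing factor. This factor cancels, even when the boundary lies far in the tail of a component.

**Theorem 1.** *Under (1) and Assumption A, every affine $f$ satisfies*

$$\mathcal E(f)\le\frac C\tau\,Q(f).$$

*Proof.* Both sides are integrals of fixed functions against the law of $X$. By conditioning on $T$, we may assume that this law $P$ is log-concave.

Put $U=f^*(X)$ and $g=f-f^*$. Define the log-concave probability measure

$$d\nu=Z^{-1}e^{-2|U|}\,dP,\qquad Z=Pe^{-2|U|}.$$

Let $u_0$ and $\sigma^2>0$ be the mean and variance of $U$ under $\nu$, and let $\gamma^2=\mathbb E_\nu g^2$.

First we bound $\sigma$. Jensen's inequality gives $1/Z=\mathbb E_\nu e^{2|U|}\ge e^{2|u_0|}$. Therefore

$$\Delta^2\le P(U-u_0)^2\le\mathbb E_\nu\big[(U-u_0)^2e^{2|U-u_0|}\big].$$

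By (L2), the right side is at most $C\sigma^2$ whenever $\sigma$ is below a small absolute constant. So in all cases

$$\sigma\ge c\tau. \tag{2}$$

Next we bound $Q(f)$ from below. Since $\varphi'(z)\ge e^{-|z|}/4$, we have $|\eta_f-\eta|\ge ce^{-|U|}\min(|g|,1)$. By (L2), $\mathbb E_\nu g^4\le C\gamma^4$, and the Paley–Zygmund inequality gives $\nu(g^2\ge\gamma^2/2)\ge c$. Hence

$$Q(f)\ge cZ\,\mathbb E_\nu\min(g^2,1)\ge cZ\min(\gamma^2,1). \tag{3}$$

Now put $W_1=(U-u_0)/\sigma$ and write $g=a_0+a_1W_1+a_2W_2$, where $W_2$ is the standardized residual of $g$ after projection on $1,W_1$ in $L_2(\nu)$. If the residual vanishes, take $a_2=0$ and let $W_2$ be an independent standard normal. Then $W=(W_1,W_2)$ satisfies (L2). Also $a_0^2+a_1^2+a_2^2=\gamma^2$, so $|g|\le\gamma(1+\|W\|_2)$.

On the ring $j\le\|W\|_2<j+1$, the event $|U|\le|g|$ forces $|U|\le(j+2)\gamma$. This confines $W$ to a strip of width $2(j+2)\gamma/\sigma$, which meets the ring in area at most $4(j+2)^2\gamma/\sigma$. Thus

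$$\mathbb E_\nu\big[|U|\mathbf 1\{|U|\le|g|\}\big]\le\frac{C\gamma^2}{\sigma}\sum_{j\ge0}(j+2)^3e^{-cj}\le\frac{C\gamma^2}\sigma. \tag{4}$$

Finally we split $\mathcal E(f)$, using $|2\eta-1|=\tanh(|U|/2)$. At a disagreement with $|U|>1$,

$$|2\eta-1|\le\frac{(2\eta-1)^2}{\tanh(1/2)}\le9(\eta_f-\eta)^2,$$

so these points contribute at most $9Q(f)$. Every disagreement has $|U|\le|g|$. By (4), (2) and (3), the remaining points contribute at most

$$e^2Z\,\mathbb E_\nu\big[|U|\mathbf 1\{|U|\le\min(|g|,1)\}\big]\le CZ\min(1,\gamma^2/\sigma)\le\frac C\tau Q(f).\qquad\square$$

## 4 Logistic Regression Classifier

Let $L_n(f)=P_n[\log(1+e^{f})-Yf]$. We use the criterion

$$\operatorname{crit}(f)=L_n(f)+\frac{K D_{|f|_0}}n, \tag{5}$$

where $K$ is an absolute constant fixed after Lemma 2. Let $\hat f$ be any function whose criterion is within $1/n$ of the infimum over $|f|_0<n$. Such a function exists even when the sample is separable. The penalty is that of [6], up to constants and with $q$ in place of $p$.

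### 4.1 Analysis

We bound $Q(\hat f)$ for every law of $X$ and then apply Theorem 1. The argument combines VC bounds with likelihood bracketing in the manner of Wong and Shen [13]. Related design-free bounds appear in [14, 15].

We use one counting fact. Let $d=k+1\le n$, and fix $N\le2n^2/d$ points $x_i$ and thresholds $h_i\in[-\infty,\infty]$. At most $e^{D_k}$ supports are needed to cover $\mathcal F_k$, and each gives a linear space of dimension at most $d$. By Sauer's lemma,

$$\#\big\{(\mathbf 1\{f(x_i)>h_i\})_{i\le N}:f\in\mathcal F_k\big\}\le e^{D_k}(2en^2/d^2)^d\le e^{3D_k}. \tag{6}$$

The same bound holds with $<$ in place of $>$.

**Lemma 1.** *Let $t\ge1$, and let $X$ have any law. With probability at least $1-e^{-t}$, the following holds for all $k<n$, $f\in\mathcal F_k$ and $u,v\ge0$. If*

$$h=(\eta_f-\eta_{f^*})^2\qquad\text{or}\qquad h=\mathbf 1\{|f|\le u,\ |f-f^*|\ge v\},$$

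*then each of $Ph$ and $P_nh$ is at most twice the other plus $C(D_k+t)/n$.*

*Proof.* For a class of sets with growth function $G$, the relative VC inequalities [16, Theorem 5.1] give this two-sided comparison with remainder $C(\log G(2n)+t)/n$, with probability at least $1-e^{-t}$.

The indicators in the statement are a fixed Boolean combination of four threshold sets. By (6), they have $G(2n)\le e^{12D_k}$.

For the squared error, put $J=\lceil n/d\rceil$. Each set $\{h>j/J\}$, $1\le j\le J$, is a union of two threshold sets. These sets therefore have $G(2n)\le Je^{6D_k}\le e^{7D_k}$. Average the comparisons over $j$ and use

$$h-\frac1J\le\frac1J\sum_{j=1}^J\mathbf 1\{h>j/J\}\le h .$$

Replacing $t$ by $t+k+1$ permits a union bound over $k$. $\square$

**Lemma 2.** *Under (1), with probability at least $1-2e^{-t}$, the conclusion of Lemma 1 holds and*

$$Q(f)\le16\big(L_n(f)-L_n(f^*)\big)+\frac{C_0(D_k+t)}n\qquad\text{for all }k<n,\ f\in\mathcal F_k,$$

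*where $C_0$ is absolute.*

*Proof.* Condition on the covariates. Fix $k$, and let $d$ and $J$ be as above. To $f\in\mathcal F_k$ associate the integers $j_i=\lceil J\eta_f(X^{(i)})\rceil$. By (6), there are at most $e^{3D_k}$ vectors $(j_i)$. Define

$$a_i(1)=j_i/J,\qquad a_i(0)=1-(j_i-1)/J.$$

These numbers dominate the probabilities that $f$ assigns to the two labels, and their sum is $1+1/J$.

Let $\pi_i$ be the true conditional law of $Y^{(i)}$. Since $|\sqrt x-\sqrt y|\ge|x-y|/2$ on $[0,1]$,

$$\mathbb E\sqrt{\frac{a_i(Y^{(i)})}{\pi_i(Y^{(i)})}}=1+\frac1{2J}-\frac12\sum_y\Big(\sqrt{a_i(y)}-\sqrt{\pi_i(y)}\Big)^2\le\exp\Big(\frac1{2J}-\frac{(a_i(1)-\pi_i(1))^2}8\Big).$$

Apply Markov's inequality to the product over $i$, and take a union bound over the vectors $(j_i)$. With probability at least $1-e^{-t-d}$, every $f\in\mathcal F_k$ satisfies

$$-\frac n2\big(L_n(f)-L_n(f^*)\big)\le\frac n{2J}-\frac18\sum_i(a_i(1)-\pi_i(1))^2+3D_k+t+d.$$

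As $|a_i(1)-\eta_f(X^{(i)})|\le1/J\le d/n$, it follows that

$$P_n(\eta_f-\eta)^2\le8\big(L_n(f)-L_n(f^*)\big)+C(D_k+t)/n.$$

Sum the failure probabilities over $k$ and apply Lemma 1. $\square$

Fix $K=C_0/16$. On the event of Lemma 2, every $f$ with $|f|_0<n$ satisfies

$$Q(f)\le16\big(\operatorname{crit}(f)-L_n(f^*)\big)+C_0t/n. \tag{7}$$

Our main result follows.

**Theorem 2.** *Assume (1), Assumption A and $\|w^*\|_0\le s$. For $t\ge1$, put $\epsilon=(s\log(eq/s)+t)/n$. With probability at least $1-2e^{-t}$, we have $Q(\hat f)\le C\epsilon$ and*

$$\mathcal E(\hat f)\le C\min\Big\{\frac{\epsilon}{\min(\Delta,1)},\ \sqrt\epsilon\Big\}.$$

*Proof.* We have $\operatorname{crit}(\hat f)\le L_n(f^*)+(KD_s+1)/n$, so (7) gives $Q(\hat f)\le C\epsilon$. Apply Theorem 1 and the bound $\mathcal E\le2\sqrt Q$. $\square$

The estimator does not depend on $t$. Integrating the tail gives the same bound in expectation, with $\epsilon=s\log(eq/s)/n$.

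## 5 Other Linear Classifiers

Minimizing (5) requires a search over supports. We now treat two classifiers computed by convex programs, and then a combination with generative rules. The assumptions of Theorem 2 remain in force.

Put $m(z)=\varphi(-|z|)$ and $\psi(u)=\min(u^2,|u|)$, and let

$$B(z,u)=\log(1+e^{z+u})-\log(1+e^z)-\varphi(z)u.$$

This is the Kullback–Leibler divergence between Bernoulli laws with means $\varphi(z)$ and $\varphi(z+u)$. We have $m/2\le\varphi'\le m$ and $|(\log\varphi')'|\le1$. Integrating twice, as in [17], gives

$$\tfrac16m(z)\psi(u)\le B(z,u)\le\tfrac12m(z)u^2e^{|u|}. \tag{8}$$

**$\ell_1$ regularization.** The estimator of [1] is the minimizer $\hat f_\lambda$ of $L_n(f)+\lambda(\|w\|_1+|b|)$. We combine Theorem 1 with van de Geer's convexity argument [18].

**Theorem 3.** *Let $0<\sigma_0\le1\le M$. Suppose that $\operatorname{Cov}(X\mid T)\succeq\sigma_0^2I$, that $\mathbb Ee^{|X_j|/M}\le2$ for all $j$, and that $\mathbb E|v^TX|\le M\|v\|_2$ for all $v$. Take $\lambda=c_0\sqrt{\log p/n}$ with $c_0\ge CM$. With probability at least $1-1/p$,*

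$$\mathcal E(\hat f_\lambda)\le\frac{Cc_0^2M^2}{\sigma_0^2(R^*)^6}\cdot\frac{s\log p}{\tau n}.$$

*Proof.* Put

$$r=R^*=Pm(f^*),\qquad \gamma=\frac{r^2\sigma_0}{6M},\qquad a=\frac{48\lambda\sqrt{s+1}}{r\gamma},\qquad\rho=\frac{96\lambda(s+1)}{r\gamma^2}.$$

If $a>1$, the claimed bound exceeds one. So assume $a\le1$, which implies $n\ge\log p$.

For $\theta=(v,\beta)\ne0$, let $g(x)=v^Tx+\beta$. We claim that $\mathbb P(|g|<\gamma\|\theta\|_2)\le r$.

- If $\|v\|_2\ge r|\beta|/(2M)$, then $\|\theta\|_2\le3M\|v\|_2/r$. By (L1), $g(X)$ has density at most $1/(\sigma_0\|v\|_2)$, which gives the claim.
- Otherwise $\gamma\|\theta\|_2\le|\beta|/2$, and Markov's inequality gives $\mathbb P(|v^TX|>|\beta|/2)\le r$.

Since $m\le1/2$, (8) shows that the excess logistic risk $\mathcal L(\theta)=PB(f^*,g)$ is at least $\frac r{12}\psi(\gamma\|\theta\|_2)$. Using $\psi(u)\ge a|u|-a^2/4$, we obtain

$$2\lambda\sqrt{s+1}\,\|\theta\|_2\le\mathcal L(\theta)/2+\lambda\rho/4. \tag{9}$$

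Let $W=\sup_{\|\theta\|_1\le\rho}|L_n(f^*+g)-L_n(f^*)-\mathcal L(\theta)|$. The loss is 1-Lipschitz in $f$. With independent signs $\varepsilon_i$, symmetrization and contraction [19, Theorem 4.12] give, for $0\le\mu\le cn/M$,

$$\mathbb Ee^{\mu W/\rho}\le\mathbb E\exp\Big(\frac{4\mu}n\Big\|\sum_i\varepsilon_i(X^{(i)},1)\Big\|_\infty\Big)\le2(p+1)e^{C\mu^2M^2/n}.$$

Taking $\mu=c\sqrt{n\log p}/M$ shows that $W\le\lambda\rho/4$ with probability at least $1-1/p$.

On this event, let $\hat\theta$ be the coefficient vector of $\hat f_\lambda-f^*$, and put $\theta=\hat\theta\min(1,\rho/\|\hat\theta\|_1)$. By convexity, the objective at $f^*+g$ is at most its value at $f^*$. Hence

$$\mathcal L(\theta)+\lambda\|\theta\|_1\le\lambda\rho/4+2\lambda\sqrt{s+1}\,\|\theta\|_2 .$$

With (9), this gives $\|\theta\|_1\le\rho/2$ and $\mathcal L(\theta)\le\lambda\rho$. In particular $\theta=\hat\theta$. Pinsker's inequality gives $Q(\hat f_\lambda)\le\lambda\rho/2$, and Theorem 1 finishes the proof. $\square$

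Under the assumptions of [1], we may take $T=Y$, and $M$, $1/\sigma_0$, $1/R^*$ and $1/\tau$ are all bounded. So Theorem 3 contains the main theorem of [1].

**Forward selection.** The next method removes the dependence on $R^*$. For a set $S$ of covariates, let $\ell(S)$ be the infimum of $L_n$ over affine functions of $X_S$. Start from $S_0=\emptyset$, and at stage $k$ proceed as follows.

1. If $\ell(S_k)=0$, choose $f_k$ on $S_k$ with $L_n(f_k)\le1/n$ and stop.
2. Otherwise let $f_k$ attain $\ell(S_k)$. Stop if $k=p$.
3. Form $S_{k+1}$ by adding the covariate that makes $\ell(S_{k+1})$ smallest.

The output $\hat f_{\rm fs}$ is the $f_k$ with the smallest criterion (5).

When $X$ has a density, all coordinate projections of the sample are almost surely in general position. Weak separation then implies strict separation, so a positive infimum is attained [22]. The procedure stops by stage $n-1$ and uses at most $np$ logistic fits. Its analysis follows the pattern of greedy convergence proofs [20, 21], with the curvature supplied by the covariates not yet selected.

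**Theorem 4.** *Suppose also that the law of $X$ is a mixture of product measures whose factors are log-concave with variance at least $\sigma_0^2>0$. Let $A$ be the largest range of a single covariate within a single class of the sample. Put $\kappa=1+A^2/\sigma_0^2$ and $\Lambda=\log(eq)$. With probability at least $1-1/q$,*

$$\mathcal E(\hat f_{\rm fs})\le\frac{C\kappa s\Lambda^4}{\tau n}.$$

*Proof.* Work on the event of Lemma 2 with $t=\Lambda$. For large absolute constants $C_1,C_2$, put

$$e_k=L_n(f_k)-L_n(f^*),\qquad k_0=\lceil C_1\kappa s\Lambda^2\rceil,\qquad\epsilon=C_2k_0\Lambda/n.$$

We may assume $\epsilon\le1$, so that $k_0<n$. By (7) and Theorem 1, it suffices to find $k\le k_0$ with $e_k\le\epsilon\Lambda$. Suppose there is none.

The procedure then does not stop at any $k\le k_0$, because $e_k\le1/n$ at the last stage. In particular both labels occur, and no single covariate separates them. So the two class ranges of each covariate intersect, and there are numbers $x_j^0$ with $|X_j^{(i)}-x_j^0|\le A\le\sigma_0\sqrt\kappa$.

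Fix $k<k_0$, and write $f=f_k$, $S=S_k$ and $V=P_nm(f)$. Stationarity gives $P_n[(\eta_f-Y)f]=0$. Hence $L_n(f)=P_nH(m(f))$, where $H$ is the binary entropy. By concavity,

$$e_k\le L_n(f)\le H(V)\le V\log(e/V).$$

Since $e_k>\epsilon\Lambda$ and $\epsilon\ge1/q$, it follows that $V>\epsilon$ and $e_k\le V\Lambda$.

Let $a=\sigma_0\|w^*_{S^c}\|_2$. It is positive, since otherwise $e_k\le0$. For a fresh $X$, condition on its product component and on $X_S$. Then $f(X)$ is constant, while $f(X)-f^*(X)$ is log-concave with variance at least $a^2$. By (L1), for every $u\ge0$,

$$P(|f|\le u,\ |f-f^*|\ge a/4)\ge\tfrac12P(|f|\le u).$$

Apply Lemma 1 to both sides and integrate, using $m(f)=\int_0^\infty\mathbf 1\{|f|\le u\}\varphi'(u)\,du$. For $C_2$ large, this yields

$$P_n\big[m(f)\mathbf 1\{|f-f^*|\ge a/4\}\big]\ge V/8-Ck_0\Lambda/n\ge V/16.$$

Let $\Gamma=\max_j|P_n[(\eta_f-Y)X_j]|$. The gradient of $L_n$ at $f$ vanishes on $S$ and on the intercept. Expanding $L_n(f^*)$ around $f$ and using (8),

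$$e_k+cV\psi(a)\le\Gamma\|w^*_{S^c}\|_1\le\Gamma a\sqrt s/\sigma_0 .$$

The left side is at least $caV$ if $a\ge1$, and at least $ca\sqrt{Ve_k}$ if $a<1$. In both cases, for an absolute $c_1\le1$,

$$\Gamma\ge\Gamma_0:=c_1\sigma_0\sqrt{Ve_k/(s\Lambda)}.$$

Take $j$ attaining $\Gamma$. Add $\pm z(x_j-x_j^0)$ to $f$, with the sign of descent and $z=\Gamma_0/(4\kappa\sigma_0^2V)$. The change at each sample point is at most one. By (8), the loss decreases by at least

$$z\Gamma_0-2V\kappa\sigma_0^2z^2=\frac{c_1^2e_k}{8\kappa s\Lambda}.$$

The procedure does at least as well. As $e_0\le\log2$, we get $e_{k_0}\le1/n$ for $C_1$ large, which is a contradiction. $\square$

The product condition holds for any distribution convolved with $\mathcal N(0,\sigma_0^2I)$. For Gaussian classes, take $\sigma_0^2=\lambda_{\min}(\Sigma)$. Then $\kappa\le C\Lambda\max_j\Sigma_{jj}/\lambda_{\min}(\Sigma)$ with high probability, whatever the means.

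**AdaLDA and other generative rules.** Let $\tilde f$ be any linear rule, such as that of [2]. Suppose that $\tilde f$ and $\hat f$ have been trained, and that $Q(\hat f)\le\epsilon$ for a known $\epsilon\ge(\log n+t)/n$, with $t\ge1$. Theorem 2 supplies such an $\epsilon$ when $s$ is known. On $n$ fresh covariate vectors, set

$$\bar f=\begin{cases}\tilde f&\text{if }\inf_{\alpha>0}P_n(\eta_{\alpha\tilde f}-\eta_{\hat f})^2<K'\epsilon,\\ \hat f&\text{otherwise,}\end{cases}$$

where $K'$ is a large absolute constant.

**Theorem 5.** *With probability at least $1-e^{-t}$, $\mathcal E(\bar f)\le C\epsilon/\tau$. If the classes are equally likely Gaussians with a common covariance and Mahalanobis distance $\Delta\ge1$, then on the same event $\mathcal E(\bar f)\le C\mathcal E(\tilde f)$.*

*Proof.* Apply Lemma 1 to the two covariates $\tilde f(X),\hat f(X)$, with $\hat f$ in the role of $f^*$. If $\tilde f$ is kept, then $Q(\alpha\tilde f)\le C\epsilon$ for some $\alpha>0$. If it is rejected, then $Q(\alpha\tilde f)\ge\epsilon$ for all $\alpha>0$. Theorem 1 gives the first claim in both cases. For the second, it suffices to show that in the Gaussian model

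$$\inf_{\alpha>0}Q(\alpha f)\le C\mathcal E(f)\qquad\text{for every affine }f. \tag{10}$$

Split $w$ into a multiple of $w^*$ and a vector orthogonal to $\mu_1-\mu_0$. This gives $f(X)=\beta U+V$, where $U=f^*(X)$ and $V$ is independent of $(U,Y)$. If $\beta\le0$, the risk of $f$ is at least $1/2$, while $R^*=\Phi(-\Delta/2)<0.31$, so (10) holds. Otherwise rescale so that $\beta=1$.

The density of $U$ is $\pi(u)\propto e^{-u^2/(2\Delta^2)}\cosh(u/2)$. It is even, it is at least $c\pi(0)$ on $[0,1]$, and $(\log\pi)'\le1/2$ on $[0,\infty)$. Condition on $V$. By symmetry we may take $V=-x\le0$, and the conditional errors are

$$\mathcal E_x=\int_0^x\tanh(u/2)\pi(u)\,du,\qquad Q_x=\int(\varphi(u)-\varphi(u-x))^2\pi(u)\,du .$$

For $x\le1$, the difference inside $Q_x$ is at most $xe^{1-|u|}$. Thus $Q_x\le Cx^2\pi(0)\le C\mathcal E_x$. For $x>1$, it is at most $e^u$ on $u<0$ and at most $e^{x-u}$ on $u>x$. Thus

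$$Q_x\le C\pi(0)+\int_0^x\pi+C\pi(x)\le C\int_{1/2}^x\pi\le C\mathcal E_x.$$

Averaging over $V$ proves (10). $\square$

## 6 Optimality

Let $\mathcal P(s,\Delta)$ be the class of laws satisfying (1), Assumption A and $\|w^*\|_0\le s$. The lower bound below is a Fano argument with Gaussian design; see [24] for related bounds on parameter estimation. It applies to all classifiers, linear or not.

**Theorem 6.** *Let $2\le s\le p/4$ and $\epsilon_0=s\log(ep/s)/n$. For every $\Delta>0$,*

$$\inf_{\hat C}\sup_{\mathcal P(s,\Delta)}\big(\mathbb P(\hat C(X)\ne Y)-R^*\big)\ge c\min\Big\{1,\ \sqrt{\epsilon_0},\ \frac{\epsilon_0}{\min(\Delta,1)}\Big\}.$$

*Proof.* By the sparse Varshamov–Gilbert bound [23, Lemma 4.10], there are $N\ge2$ unit vectors $v\perp e_1$, each $(s-1)$-sparse, with mutual distances at least $1/2$ and $\log N\ge cn\epsilon_0$. For $\beta>0$ and $0<\theta\le1/2$, take

$$X\sim\mathcal N(0,I),\qquad b^*=0,\qquad w^*=\beta u_v,\qquad u_v=\sqrt{1-\theta^2}\,e_1+\theta v.$$

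Put $\beta_1=\min(\beta,1)$ and $\omega=\theta\min(\beta\theta,1)$.

Two of these Bayes classifiers disagree on a planar double wedge of angle at least $\theta/2$. Consider the middle third of the wedge, outside the unit disc. It has probability at least $c\theta$, and on it both log-odds have magnitude at least $c\beta\theta$. So the excess risks of any classifier under the two laws sum to at least $c\omega$.

Next we bound the divergence from each law to the logistic model with the same design, zero intercept and coefficient $\beta'e_1/\sqrt{1-\theta^2}$, where $\beta'=\min(\beta,1/\theta)$. Its log-odds equal $\beta'G+g$. Here $G=u_v^TX$, and $g$ is a centered normal, independent of $(G,Y)$, with standard deviation at most $2\beta'\theta\le2$.

If $\beta\theta\le1$, then by (8) the divergence is at most

$$\mathbb Ee^{-\beta|G|}\cdot\mathbb E[g^2e^{|g|}]\le C\beta^2\theta^2/\max(\beta,1)=C\beta_1\omega .$$

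If $\beta\theta>1$, bound the divergence by the expected logistic loss of the reference model. Adding $g$ to a score multiplies its loss by at most $e^{|g|}$. The divergence is therefore at most

$$\mathbb Ee^{|g|}\cdot\mathbb E\big[e^{-|G|/\theta}+e^{-\beta|G|}|G|/\theta\big]\le C\Big(\theta+\frac1{\beta^2\theta}\Big)\le C\beta_1\omega .$$

As $\theta$ varies, $\omega$ takes every value in $(0,\beta_1/4]$. Choose $\omega=c\min(\beta_1,\epsilon_0/\beta_1)$ with $c$ small. The mutual information between a uniform $v$ and the sample is then at most $\frac12\log N$. By Fano's inequality, every estimate of $v$ errs with probability at least $c$. Hence every classifier has expected excess risk at least $c\omega$ for some $v$.

Finally take $\beta=\max(\Delta,\sqrt{\epsilon_0})$, for which all these laws belong to $\mathcal P(s,\Delta)$. $\square$

For $p\ge n$, Theorems 2 and 6 determine the minimax excess risk on $\mathcal P(s,\Delta)$ up to absolute constants, for every $\Delta$. They show that the exponential gain of [2] at large $\Delta$ does not extend to this class. For $p<n$, our upper bound has $\log(en/s)$ where the lower bound has $\log(ep/s)$. We do not claim that the exact minimax rate is attainable in polynomial time on the whole class.
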